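# Two Locally Distinct Policies Identify the Endogenous State from Action-Free Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder can be trained on action-free video by predicting which agent produced a pair of frames. Rudolph et al. (2026) proved that every optimal encoder for this task determines the controllable state, assuming finite spaces and policies diverse enough to separate every two states. We extend their theorem to general spaces and prove that the required diversity follows from a purely local disagreement. For nonlinear dynamics on $\mathbb R^d$ with Gaussian noise and an invertible linear part, **any two distinct policies that agree outside a bounded set identify the whole state from frames at most two steps apart**. This holds in every dimension, even if the policies differ through one actuator on one small ball. The number of policies and the horizon are both optimal. Arbitrary pairs of policies succeed after almost every small local perturbation. In addition, a smooth optimal encoder with $d$ outputs contains no exogenous information. For positive, nonsingular dynamics on $n$ states, we determine exactly when disagreement at a single state yields diversity, and show that horizon $3n$ suffices.

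## 1 Introduction

Recordings of robots, players and people seldom include actions, but they often include the identity of the agent. This label offers a way to tell control from distraction: a change of agent alters the motion of whatever is controlled and leaves the background alone. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) formalizes the distinction. Its observations are generated from a controllable *endogenous* state and an uncontrollable *exogenous* state.

Rudolph et al. (2026) proposed `CARDPol`, which classifies the policy from two encoded frames. They proved that its minimizers retain the endogenous state of a finite Ex-BMDP. Their main hypothesis requires, for every two states, a likelihood ratio between policies that distinguishes them. This leaves open which policies have that property. It is especially unclear for continuous states, where two policies supply one binary label and the state may have hundreds of coordinates.

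We show that very little disagreement is needed. Consider two robots that behave identically except near a doorway. The likelihood ratio of a start point and an end point, two steps apart, depends on the chance that the unseen middle step was near the doorway. That chance varies with the end point, and different start points probe the end point from different directions. We prove that these probes determine it, whatever the robots do at the doorway.

Our results use the unmodified `CARDPol` loss. Theorem 1 contains the earlier guarantee and establishes recovery of continuous states from a local disagreement. Theorem 2 gives a counterpart for finite environments. Corollary 3 shows that a dimensional bottleneck excludes the exogenous state, and Section 5 gives matching counterexamples.

## 2 Related Works

We discuss 1) recovery of controllable states and 2) identification of latent variables from labeled environments.

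**Recovering Controllable States.** With action labels, multi-step inverse models can recover endogenous states (Efroni et al., 2022; Lamb et al., 2023), although a quadratic horizon may be needed (Levine et al., 2024). Without actions, Misra et al. (2024) prove hardness under exogenous noise. CRAFT (Levine et al., 2025) avoids this hardness by comparing two agents. It has finite-sample guarantees, but needs finite deterministic dynamics and policies that differ at every branching state. Schur (2026) identifies latent actions from demonstrator labels, using at least as many demonstrators as actions and a diversity condition at each observation. The closest work is Rudolph et al. (2026), whose posterior-ratio argument we extend in Appendix A.1.

**Identification from Multiple Environments.** Nonlinear ICA also learns representations by classification with an auxiliary label (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019). Its rank conditions require a number of label values that grows with the dimension. Wang et al. (2026) identify latent diffusions from two environments with different noise covariances. These works seek individual latent coordinates, which is a different goal from ours. Our environments share their noise and may have identical dynamics outside a small ball.

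## 3 Preliminaries

An observation $x\in\mathcal X$ is emitted from an endogenous state $s\in\mathcal S$ and an exogenous state $e\in\mathcal E$, and a decoder satisfies $\phi^*(x)=s$. All spaces, including the ranges of encoders, are standard Borel, and all maps are Borel. The policies $\pi_1,\dots,\pi_N$ depend only on $s$. Policy $i$ induces $k$-step transition densities $p_i^k(s,y)$ with respect to a $\sigma$-finite measure $\lambda$. We use counting measure for finite $\mathcal S$ and Lebesgue measure for $\mathbb R^d$. Let $\mathcal D(\pi_i,k)$ be the law of a recorded pair $(x_t,x_{t+k})$.

**Assumption 1 (sampling).** Under $\mathcal D(\pi_i,k)$, the pair $(s_t,s_{t+k})$ has density $m_i(s)p_i^k(s,y)$, where $m_i>0$. The pair $(e_t,e_{t+k})$ is independent of it and has a law $\eta_k$ that does not depend on $i$. Given their latent states, the two observations are emitted independently.

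**Assumption 2 (exogenous overlap).** For some probability measure $\eta$ on $\mathcal E$ and every $k$, we have $\eta\otimes\eta\ll\eta_k$, and both marginals of $\eta_k$ are absolutely continuous with respect to $\eta$.

Neither stationarity nor a Markov exogenous process is required. Let $\rho$ be the measure on $\mathcal X$ obtained by emitting from $\lambda\otimes\eta$. A statement that holds $\rho$-almost everywhere holds almost surely for every recorded frame.

**`CARDPol` (Rudolph et al., 2026).** With $i$ uniform on $\{1,\dots,N\}$ and $k$ uniform on $\{1,\dots,K\}$, the population loss is
$$\mathcal L(\phi)=\min_f\ \mathbb E_{i,k}\ \mathbb E_{(x,x')\sim\mathcal D(\pi_i,k)}\big[-\log f(i\mid\phi(x),\phi(x');k)\big].$$
We say that **recovery holds** if $\phi^*$ minimizes $\mathcal L$ and every minimizer $\phi$ admits a map $\sigma$ with $\sigma\circ\phi=\phi^*$ $\rho$-almost everywhere.

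States $y,y'$ are *separated at lag $k$* if, for some $i,j$,
$$p_i^k(s,y)\,p_j^k(s,y')\ne p_i^k(s,y')\,p_j^k(s,y)\tag{1}$$
on a set of $s$ of positive measure. The policies are *$K$-diverse* if, outside a null set of states, every two distinct states are separated at some lag $k\le K$.

Theorem 1 of Rudolph et al. establishes recovery under hypotheses that imply Assumptions 1 and 2. We address three of its restrictions:

1. The spaces are finite and the data are stationary.
2. $K$-diversity is assumed, with no bound on the $N$ or $K$ it requires.
3. A minimizer may retain the entire exogenous state.

## 4 State Recovery from Locally Distinct Policies

For continuous states we consider the following dynamics.

**Assumption 3 (noisy control).** $\mathcal S=\mathbb R^d$ and
$$s_{t+1}=As_t+g(s_t,a_t)+\varepsilon_t,$$
where $A$ is invertible, $|g|\le R$, and the $\varepsilon_t$ are independent $\mathcal N(0,I)$ vectors.

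Any positive definite noise covariance reduces to $I$ by a linear change of coordinates. The function $g$ may be discontinuous and underactuated, and the policies may be deterministic or stochastic. The learner knows neither $A$ nor $g$.

Let $B=\{s:p_1(s,\cdot)\ne p_2(s,\cdot)\}$. We call $\pi_1,\pi_2$ **locally distinct** if $B$ has positive measure and one of the following holds:

- $B$ is bounded.
- $A+A^\top$ is positive definite, and $B$ lies in a closed convex set that contains no line, such as an orthant.

To cover policies that disagree everywhere, we also consider **local perturbations** of $\pi_2$. Take a bounded set $W$ and a policy $\tilde\pi$ whose transition law differs from that of $\pi_2$ at every state of $W$. Take functions $\chi_1,\dots,\chi_{d+1}:\mathbb R^d\to[0,1]$ that vanish outside $W$ and are linearly independent modulo null sets. For $\theta\in\Theta=(0,\frac1{d+1})^{d+1}$, set
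$$\alpha_\theta=\sum_j\theta_j\chi_j,\qquad \pi_\theta(\cdot\mid s)=(1-\alpha_\theta(s))\,\pi_2(\cdot\mid s)+\alpha_\theta(s)\,\tilde\pi(\cdot\mid s).$$

**Theorem 1.** *Under Assumptions 1 and 2, recovery holds in each of the following cases.*

*(a) The policies are $K$-diverse.*

*(b) Assumption 3 holds, $K\ge2$, and $\pi_1,\pi_2$ are locally distinct.*

*(c) Assumption 3 holds, $K\ge2$, $\pi_1$ and $\pi_2$ are arbitrary, and $\pi_2$ is replaced by $\pi_\theta$, for any $\theta$ outside a null subset of $\Theta$.*

Part (a) contains the theorem of Rudolph et al., since in their setting every observation that can be emitted has positive $\rho$-mass. Part (b) is the main result. It has no exceptional policies and no rank condition, and it recovers states at which the two policies behave identically.

For finite environments, let $P$ and $Q$ be the $n\times n$ transition matrices of $\pi_1$ and $\pi_2$. Call a state $y$ *affected* if column $y$ of $P^k$ differs from that of $Q^k$ for some $k$. This holds, for example, when its long-run frequency differs between the policies.

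**Theorem 2.** *Suppose that $P$ is nonsingular and that $Q$ differs from $P$ in exactly one row.*

*(a) Let $P,Q$ have positive entries. If at most one state is unaffected, then $\pi_1,\pi_2$ are $3n$-diverse. Otherwise they are not $K$-diverse for any $K$.*

*(b) Let $P,Q$ be irreducible and aperiodic, with stationary laws that differ at every state. Then $\pi_1$ and $(1-\theta)\pi_1+\theta\pi_2$ are $n^2$-diverse for all but finitely many $\theta\in(0,1]$.*

Whenever Theorem 2 gives diversity, recovery follows from Theorem 1(a). Part (b) covers deterministic environments.

In the continuous case, a bottleneck of the right size also removes the distractor.

**Corollary 3.** *Suppose that recovery holds with $\mathcal S=\mathbb R^d$. Let $\mathcal E\subseteq\mathbb R^m$ be open and connected, let $\eta$ be equivalent to Lebesgue measure on $\mathcal E$, and let $x=q(s,e)$. If $\phi:\mathcal X\to\mathbb R^d$ is a minimizer and $\phi\circ q$ is $C^1$, then $\phi(q(s,e))$ does not depend on $e$. No such minimizer has fewer than $d$ outputs.*

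With $d+1$ outputs, $(s,e_1)$ is a minimizer, so the dimension is exact. All proofs appear in Appendix A.

## 5 Examples

These examples show what limits the theorems.

### 5.1 Continuous States

Take $d\ge2$, $A=I/2$, and $g(s,a)=a$ with $|a|\le1$. Let $m_1=m_2$ be standard Gaussian. Policy $\pi_1$ always plays $0$. Policy $\pi_2$ plays a unit vector $w$ on $B$ and $0$ elsewhere.

**One step is insufficient.** Let $B$ be the unit ball. Then
$$p_2(s,y)/p_1(s,y)=\exp\big(1_B(s)\,[w\cdot(y-s/2)-1/2]\big).$$
For $K=1$, the encoder $(w\cdot s,1_B(s))$ is therefore a minimizer, and recovery fails. With one policy, every encoder is a minimizer. Thus $N=K=2$ is optimal in Theorem 1(b).

**Lines are the exact obstruction.** Let $B$ be a closed convex set of positive measure containing a line with direction $v$, so that $B+\mathbb Rv=B$. Take $w\perp v$. Then $v\cdot s_t$ evolves independently of the other coordinates and has the same law under both policies. No method can tell it from an exogenous variable, and the projection onto $v^\perp$ is a minimizer for every $K$. Hence, in this environment, confining the disagreement to a closed convex region of positive measure guarantees recovery *if and only if the region contains no line*.

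**Invertibility is needed.** Replace the last diagonal entry of $A$ by $0$. Let $B$ be the unit ball and $w$ the first coordinate vector. Every $p_i^k(s,y)$ is even in $s_d$ and in $y_d$ separately. Thus $(s_1,\dots,s_{d-1},|s_d|)$ is a minimizer for every $K$.

### 5.2 Finite States

Here the data are stationary.

**Two rows can be worse than one.** Let $P,Q$ be as in Theorem 2(a), with every state affected. Let $U$ be a positive nonsingular $2\times2$ stochastic matrix. Then $P\otimes U$ and $Q\otimes U$ satisfy the same hypotheses, except that they differ in two rows. Their likelihood ratios ignore the second factor, so recovery fails for every $K$.

**A quadratic horizon is needed in Theorem 2(b).** We use the graph of Wielandt (1950). Let $n=3j+1$ with $j\ge2$, and label the states $0,\dots,n-1$. Each $s<n-1$ moves to $s+1$. State $n-1$ moves to $0$ with a policy-dependent probability $b\in(0,1)$, and to $1$ otherwise. The chain is nonsingular, irreducible and aperiodic. Its stationary law $(b,1,\dots,1)/(n-1+b)$ changes with $b$ at every state.

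A $k$-step path from $s$ to $y$ has $y-s\equiv k-\ell\pmod{3j}$, where $\ell\le\lceil k/n\rceil$ counts its moves into $0$. If $k\le n(j-1)$, the possible values of $y-s$ therefore lie within $j-1$ of one another modulo $3j$.

Now merge states $1$ and $1+j$. Distinct pairs with the same code have values of $y-s$ that differ by $\pm j$ modulo $3j$, so they cannot both occur. The only exception is $(1,1)$ and $(1+j,1+j)$, which are equally likely under each policy. The merged encoder is thus a minimizer for all $K\le n(n-4)/3$.

## 6 Limitations and Conclusion

A disagreement confined to a small region can reveal the entire endogenous state, because multi-step transitions carry its effect elsewhere. Like the theorem they extend, our guarantees concern exact population minimizers and give no sample complexity. The continuous proof uses rare starting states, so the excess loss of an incorrect encoder may be very small. It also requires nondegenerate Gaussian noise. Assumption 2, like the positivity assumption it replaces, excludes backgrounds that stay fixed throughout an episode. We do not know whether the exceptional values in Theorem 2(b) can occur.

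## A Theoretical Guarantees

### A.1 Proof of Theorem 1(a)

Put $w_k(s,y)=(m_i(s)p_i^k(s,y))_{i\le N}$. The observation pair determines the endogenous pair, and its conditional law given that pair does not depend on $i$. The posterior of $i$ is therefore proportional to $w_k(\phi^*(x),\phi^*(x'))$. Cross-entropy is minimized exactly when the classifier returns this posterior almost surely. Hence $\phi^*$ is a minimizer, and every minimizer $\phi$ has a classifier $f$ with
$$f(\cdot\mid\phi(x),\phi(x');k)\ \propto\ w_k(\phi^*(x),\phi^*(x'))\tag{2}$$
almost surely under the data law.

By Assumption 2, the restriction of $\rho\otimes\rho$ to $\{w_k\ne0\}$ is absolutely continuous with respect to the lag-$k$ data law. Indeed, the corresponding statement holds for the latent variables, and emission preserves it. By Fubini's theorem there is a conull Borel set $\mathcal X_0$ such that, for every $x'\in\mathcal X_0$ and $k\le K$, (2) holds for almost every $x$ with $w_k\ne0$. Shrink $\mathcal X_0$ so that $\phi^*$ avoids the null set in the definition of diversity.

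Suppose that two points of $\mathcal X_0$ have the same code, and let $y,y'$ be their states. By (2), $w_k(s,y)$ and $w_k(s,y')$ are linearly dependent for almost every $s$ and every $k\le K$. Since $m_i>0$, the states are not separated, so $y=y'$. Thus $\phi^*$ is a function of $\phi$ on $\mathcal X_0$.

To make this function Borel, embed $\mathcal S$ as a Borel subset of $\{0,1\}^{\mathbb N}$. Each bit of $\phi^*$ splits $\mathcal X_0$ into two parts whose images under $\phi$ are disjoint analytic sets. Disjoint analytic sets are separated by a Borel set (Kechris, 1995, Theorem 14.7). These Borel sets define the bits of $\sigma$, and we assign a fixed state wherever the result falls outside $\mathcal S$. ∎

### A.2 Proof of Theorem 1(b)

Let $\gamma$ be the standard Gaussian density, and let $\kappa_i(s,\cdot)$ be the law of $g(s,a)$ under $\pi_i$. Then
$$p_i(s,y)=\int\gamma(y-As-w)\,\kappa_i(s,dw),\qquad |w|\le R.\tag{3}$$

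We compare two growth rates as the starting state moves away. The ratio of the two-step densities at two end points grows exponentially. The corresponding ratio for the *difference* between the policies grows subexponentially along a suitable sequence. If the end points were not separated, these ratios would be equal.

**Lemma 4.** *Fix $y,y'$. Put $v=y'-y$, $J=I+A^\top A$ and $M=AJ^{-1}$. As $\xi=As\to\infty$,*
$$\log\frac{p_2^2(s,y')}{p_2^2(s,y)}\ge v\cdot M\xi-O(|\xi|^{2/3}).$$

*Proof.* The ratio is the mean of $p_2(z,y')/p_2(z,y)$ under the probability density $\beta(z)\propto p_2(s,z)p_2(z,y)$. Comparing the integrands in (3) gives $p_2(z,y')/p_2(z,y)\ge c\,e^{v\cdot Az}$ for a constant $c>0$.

Put $z^*=J^{-1}\xi$. By (3), uniformly in $z$ and for $|\xi|\ge1$,
$$\begin{aligned}\log\big(p_2(s,z)p_2(z,y)\big)&=-\tfrac12|z-\xi|^2-\tfrac12|Az|^2+O(|\xi|+|z|)\\&=C(\xi)-\tfrac12(z-z^*)^\top J(z-z^*)+O(|\xi|+|z-z^*|).\end{aligned}$$
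The integral of this product over $|z-z^*|\le1$ is at least $e^{C(\xi)-O(|\xi|)}$. Since $J\succeq I$, its integral over $|z-z^*|>|\xi|^{2/3}$ is at most $e^{C(\xi)+O(|\xi|)-|\xi|^{4/3}/4}$. For large $|\xi|$, at least half the mass of $\beta$ thus lies within $|\xi|^{2/3}$ of $z^*$. The bound follows. ∎

The difference between the policies will be an average of a signed Laplace transform over a ball. The link between such transforms and support functions is classical (see Hörmander, 1993). We also need balls on which the transform keeps its sign, so that a stochastic policy cannot average it to zero.

**Lemma 5.** *Let $h$ be a real function with $|h|\le C\gamma$ that is not almost everywhere zero. Define*
$$G(\zeta)=\int e^{\zeta\cdot z}h(z)\,dz,\qquad H(\xi)=\operatorname*{ess\,sup}_{z:\,h(z)\ne0}\xi\cdot z.$$
*Suppose that $H$ is finite near $u\ne0$ and differentiable at $u$. For every $r>0$ there are $T_n\to\infty$ and real points $\xi_n=T_nu+o(T_n)$ such that, on the real ball $|\xi-\xi_n|\le r$, the function $G$ has constant sign and*
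$$|G(\xi)|\ge e^{T_nH(u)-o(T_n)}.$$

*Proof.* The function $G$ is entire, and
$$|G(\zeta)|\le\|h\|_1\,e^{H(\operatorname{Re}\zeta)}.\tag{4}$$

*Step 1: points where $G$ is large.* This step is the classical Phragmén–Lindelöf argument. Suppose that $\sup_{|w|\le1}|G(Tu+w)|=O(e^{aT})$ as $T\to\infty$, for some $a<H(u)$. For real $|w|\le1$, put
$$E_w(\tau)=\int_{u\cdot z>a}e^{\tau(u\cdot z-a)}e^{w\cdot z}h(z)\,dz.$$
This function is entire of exponential type and bounded on $\operatorname{Re}\tau\le0$. It is also bounded on the positive real axis, because there it differs from $e^{-a\tau}G(\tau u+w)$ by at most $\int e^{w\cdot z}|h|$. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded, hence constant. It tends to $0$ as $\tau\to-\infty$, so $E_w(0)=0$.

The Laplace transform of $h\,1_{\{u\cdot z>a\}}$ therefore vanishes on the unit ball. By analyticity and Fourier uniqueness, $h=0$ almost everywhere on $\{u\cdot z>a\}$. This contradicts $a<H(u)$. Consequently there are $T_n\to\infty$ and real points $\xi_n^0=T_nu+O(1)$ with $\log|G(\xi_n^0)|\ge T_nH(u)-o(T_n)$.

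*Step 2: removing the linear growth.* Let $b=\nabla H(u)$ and $G_0(\zeta)=e^{-b\cdot\zeta}G(\zeta)$. Homogeneity gives $b\cdot u=H(u)$. Hence $\log|G_0(\xi_n^0)|\ge-a_n$ for some $1\le a_n=o(T_n)$. Put $L_n=\sqrt{a_nT_n}$, so that $a_n=o(L_n)$ and $L_n=o(T_n)$.

Homogeneity and differentiability give $H(\xi)-b\cdot\xi=o(L_n)$ uniformly for $|\xi-T_nu|=O(L_n)$. By (4), there are positive numbers $\epsilon_n\to0$ with
$$|G_0(\zeta)|\le e^{\epsilon_nL_n}|G_0(\xi_n^0)|\qquad\text{for complex }|\zeta-\xi_n^0|\le L_n.\tag{5}$$

*Step 3: a ball without sign changes.* We suppress $n$ on $\epsilon,L,\xi^0$. Define
$$\tilde G(\zeta)=G_0(\zeta)\exp\Big(-\frac{4\epsilon}{L}\sum_j(\zeta_j-\xi^0_j)^2\Big),$$
and let $\xi_n$ maximize $|\tilde G|$ on the real ball $|\xi-\xi^0|\le L$. Then $|\tilde G(\xi_n)|\ge|G_0(\xi^0)|$, and (5) forces $|\xi_n-\xi^0|\le L/2$.

For a real unit vector $\omega$, consider $F(\tau)=\tilde G(\xi_n+\tau\omega)/\tilde G(\xi_n)$ on the complex disc $|\tau|\le L/2$. We have $\log|F|\le0$ on the real diameter and, by (5), $\log|F|\le5\epsilon L$ on the disc. The maximum principle on each half-disc gives
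$$\log|F(\tau)|\le5\epsilon L\cdot\frac2\pi\Big|\arg\frac{L/2+\tau}{L/2-\tau}\Big|=O(\epsilon r)\qquad(|\tau|\le2r).$$
Write $F=1+\sum_{j\ge1}c_j\tau^j$. Parseval's identity gives $\sum_{j\ge1}|c_j|^2(2r)^{2j}\le e^{O(\epsilon r)}-1\to0$. By Cauchy–Schwarz, $F\to1$ uniformly over $|\tau|\le r$ and over $\omega$.

For large $n$, the function $G_0$ thus has constant sign on the real ball of radius $r$ about $\xi_n$. On that ball, $|G_0|\ge|\tilde G|\ge\frac12e^{-a_n}$. Multiplying by $e^{b\cdot\xi}=e^{T_nH(u)+o(T_n)}$ completes the proof. ∎

Call $y$ *regular* if $p_1(z,y)\ne p_2(z,y)$ for almost every $z\in B$. For each $z\in B$, the difference is a nonzero real-analytic function of $y$, so its zero set is null. By Fubini's theorem, almost every $y$ is regular. Theorem 1(b) therefore follows from part (a) and the next proposition.

**Proposition 6.** *Let $\pi_1,\pi_2$ be locally distinct, and let $y\ne y'$ be regular. Outside any given ball there is a set of $s$ of positive measure on which (1) holds for these two policies with $k=2$.*

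*Proof.* Put $h_y(z)=\gamma(z)(p_1(z,y)-p_2(z,y))$, and let $G_y$ be its Laplace transform. By regularity, $h_y$ and $h_{y'}$ have the same support function $H(\xi)=\operatorname{ess\,sup}_{z\in B}\xi\cdot z$.

The support function of a closed convex set without lines is finite on a nonempty open set. A finite convex function on an open set is differentiable almost everywhere (Rockafellar, 1970, Corollary 13.4.2 and Theorem 25.5). As $M$ is invertible, we can choose $u$ as in Lemma 5 with $v\cdot Mu\ne0$, where $v=y'-y$. Exchanging $y$ and $y'$ if necessary, assume that $v\cdot Mu>0$.

Apply Lemma 5 to $h_y$ with $r=R+1$, and let $U_n=\{s:|As-\xi_n|\le1\}$. These sets have positive measure and leave every ball. For large $n$, the set $U_n\cap B$ is null. This is immediate if $B$ is bounded. Otherwise $A+A^\top$ is positive definite, so $u\cdot A^{-1}u>0$, and on $U_n$ we have $u\cdot s=T_n\,u\cdot A^{-1}u+o(T_n)>H(u)$.

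Let $D=p_1^2-p_2^2$. For $s\in U_n\setminus B$, the first step has the same law under both policies. Since $\gamma(z-\xi)=\gamma(z)e^{\xi\cdot z-|\xi|^2/2}$,
$$D(s,y)=\int p_2(s,z)\big(p_1(z,y)-p_2(z,y)\big)\,dz=\int e^{-|As+w|^2/2}\,G_y(As+w)\,\kappa_2(s,dw),$$
and likewise for $y'$. Each point $As+w$ lies within $R+1$ of $\xi_n$. There $G_y$ has constant sign and modulus at least $e^{T_nH(u)-o(T_n)}$, while $|G_{y'}|\le e^{T_nH(u)+o(T_n)}$ by (4). Hence $D(s,y)\ne0$. Using Lemma 4, we obtain, uniformly on $U_n\setminus B$,
$$\Big|\frac{D(s,y')}{D(s,y)}\Big|\le e^{o(T_n)},\qquad \frac{p_2^2(s,y')}{p_2^2(s,y)}\ge e^{T_n\,v\cdot Mu-o(T_n)}.$$
Equality in (1) would give $D(s,y')/D(s,y)=p_2^2(s,y')/p_2^2(s,y)$, which is impossible for large $n$. ∎

### A.3 Proof of Theorem 1(c)

We combine Proposition 6 with a dimension count of the kind used by Sauer et al. (1991). Let $\tilde p$ and $p_\theta$ be the transition densities of $\tilde\pi$ and $\pi_\theta$. Let $Y$ be the set of $y$ such that $\tilde p(z,y)\ne p_2(z,y)$ for almost every $z\in W$. As above, $Y$ is a conull Borel set. We have $p_\theta-p_{\theta'}=(\alpha_\theta-\alpha_{\theta'})(\tilde p-p_2)$. So for $\theta\ne\theta'$, the policies $\pi_\theta,\pi_{\theta'}$ are locally distinct, and every point of $Y$ is regular for them.

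Fix a closed ball $O\supseteq W$. If distinct $y,y'\in Y$ are not separated at lag 2 by $\pi_1,\pi_\theta$, then
$$p_1^2(s,y)\,p_\theta^2(s,y')-p_1^2(s,y')\,p_\theta^2(s,y)=0\qquad\text{for almost every }s\notin O.\tag{6}$$
At most one $\theta\in\Theta$ solves (6). Two solutions would have the same ratio $p_\theta^2(s,y')/p_\theta^2(s,y)$ almost everywhere outside $O$, contrary to Proposition 6.

For $s\notin O$, only the second step depends on $\theta$, so (6) is affine in $\theta$. If it has a solution, then uniqueness in the open set $\Theta$ makes its $d+1$ coefficient functions linearly independent modulo null sets. Integrating (6) over $d+1$ suitable rational boxes outside $O$ then gives a nonsingular linear system for $\theta$. Its coefficients are smooth in $y'$, because each two-step density is a mixture of translates of $\gamma$.

Fix $y\in Y$. There are countably many choices of boxes. By Cramer's rule, the $\theta$ that solve (6) for some $y'\in Y\setminus\{y\}$ lie in countably many smooth images of open subsets of $\mathbb R^d$. They form a null set in $\mathbb R^{d+1}$.

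The set of all such pairs $(y,\theta)$ is a projection of a Borel set and hence Lebesgue measurable. By Fubini's theorem, for almost every $\theta$, almost every $y$ is separated from all other points of $Y$. The policies are then 2-diverse, and part (a) applies. ∎

### A.4 Proof of Theorem 2

Write $\mathbf 1_y$ for the coordinate vector of state $y$. Then $Q=P+\mathbf 1_c\delta^\top$ for a state $c$ and a nonzero vector $\delta$ whose entries sum to zero. If $\delta^\top P^ix=0$ for all $i<j$, induction gives
$$Q^{j+1}x=P^{j+1}x+(\delta^\top P^jx)\,\mathbf 1_c.\tag{7}$$
Thus $y$ is affected exactly when $\delta^\top P^j\mathbf 1_y\ne0$ for some $j\ge0$.

The matrix $P$ acts invertibly on the $(n-1)$-dimensional space of zero-sum row vectors. By Cayley–Hamilton, a sequence $(\delta^\top P^jx)_{j\ge0}$ with $n-1$ consecutive zeros therefore vanishes identically.

**Part (a).** Two unaffected states are never separated, which proves the second claim. For the first, suppose that $y$ is affected and that $y'\ne y$ is not separated from it at any lag $k\le3n$. If $n=2$, row $c$ separates them at lag 1, so assume $n\ge3$.

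Let $V=\operatorname{span}(\mathbf 1_y,\mathbf 1_{y'})$. By positivity, there are numbers $r_k(s)>0$ with
$$(Q^kx)(s)=r_k(s)\,(P^kx)(s)\qquad(x\in V,\ 1\le k\le3n).\tag{8}$$
Call $k$ a *spike* if $r_k$ is constant away from $c$ and takes a different value at $c$. Let $j_0\le n-2$ be the first $j$ for which $\delta^\top P^j$ is nonzero on $V$. By (7), $k_0=j_0+1$ is a spike.

We claim that every spike $k<3n$ satisfies
$$\mathbf 1_c\in P^{k+1}V,\qquad r_{k+1+j}(s)=r_{k+1}(c)\,\frac{Q^j(s,c)}{P^j(s,c)}\quad(j\ge1,\ k+1+j\le3n).\tag{9}$$
Let $\bar r$ be the value of $r_k$ away from $c$. Choose a nonzero $x\in V$ with $(P^kx)(c)=0$. Then
$$Q^kx=\bar rP^kx,\qquad Q^k\mathbf 1_y=\bar rP^k\mathbf 1_y+\beta\mathbf 1_c,\quad\beta\ne0.$$
For $s\ne c$, apply row $s$ of $Q$, which equals row $s$ of $P$. Since $P(s,c)>0$, the second identity gives $r_{k+1}(s)\ne\bar r$. The first gives $(Q^{k+1}x)(s)=\bar r(P^{k+1}x)(s)$. By (8), $(P^{k+1}x)(s)=0$.

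Thus $P^{k+1}x=\alpha\mathbf 1_c$, with $\alpha\ne0$ by nonsingularity, and $Q^{k+1}x=r_{k+1}(c)\,\alpha\mathbf 1_c$. Applying $P^j$ and $Q^j$ respectively proves (9).

Suppose that $c$ is unaffected. By (9), $r_k(s)$ equals a single constant for all $s$ and all $k_0+2\le k\le3n$. Comparing consecutive lags in (8) shows that $\delta^\top P^k$ vanishes on $V$ for $k_0+2\le k<3n$. This gives at least $n-1$ consecutive zeros, although $y$ is affected.

So $c$ is affected. Let $\ell\le n-2$ be the first index with $\delta^\top P^\ell\mathbf 1_c\ne0$, and put $t=\ell+2$. By (7) and (9), $k_0+t$ and $k_0+2t$ are also spikes, and $k_0+2t+1\le3n$. The three vectors
$$x_i=P^{-(k_0+1+it)}\mathbf 1_c,\qquad i=0,1,2,$$
therefore lie in $V$. The vectors $x_1,x_2$ are independent, since $\mathbf 1_c$ is not an eigenvector of the positive matrix $P^t$. As $P^tx_2=x_1$ and $P^tx_1=x_0$, we get $P^tV\subseteq V$. But $P^t\mathbf 1_y$ has $n\ge3$ positive entries, a contradiction.

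**Part (b).** Put $P_\theta=P+\theta\mathbf 1_c\delta^\top$. There are finitely many pairs of states, so it suffices to show that a fixed pair $y\ne y'$ is separated at some lag $k\le n^2$ for all but finitely many $\theta$. Suppose otherwise.

Let $\mu$ be the stationary law of $P$, and let $x=\mathbf 1_y/\mu(y)-\mathbf 1_{y'}/\mu(y')$. Then $P^kx\to0$. Failure of separation reads
$$P_\theta^k(s,y)\,(P^kx)(s)=(P_\theta^kx)(s)\,P^k(s,y).\tag{10}$$
Both sides are polynomials in $\theta$, so (10) holds for every $\theta$ and $0\le k\le n^2$. Cayley–Hamilton applied to $P_\theta\otimes P$ extends it to every $k$.

Introduce the formal power series $Z=(I-zP)^{-1}$, $\Gamma_w=z\,\delta^\top Zw$ and $\Lambda=\Gamma_{\mathbf 1_c}$. The rank-one resolvent formula gives
$$\sum_{k\ge0}z^k(P_\theta^kw)(c)=(Zw)(c)+\sum_{j\ge0}\theta^{j+1}Z(c,c)\,\Gamma_w\,\Lambda^j.$$
State $c$ is affected, so $\Lambda=az^\ell(1+O(z))$ for some $a\ne0$ and $\ell\ge1$.

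Suppose that $\Gamma_x=bz^t+O(z^{t+1})$ with $b\ne0$. Take $s=c$ and $k=t+j\ell$ in (10), and compare the coefficients of $\theta^{j+1}$. In $(P_\theta^kx)(c)$ the coefficient is $ba^j$. In $P_\theta^k(c,y)$ it is $a^j$ times the coefficient of $z^t$ in $Z(c,c)\,\Gamma_{\mathbf 1_y}(\Lambda/(az^\ell))^j$, and this last coefficient is $O(j^t)$. Hence
$$b\,P^k(c,y)=O(j^t)\,(P^kx)(c).$$
As $j\to\infty$, the left side tends to $b\mu(y)\ne0$. The right side tends to zero because $P^kx$ decays geometrically. Therefore $\Gamma_x=0$.

By (7), $Q^kx=P^kx$ for every $k$. At $\theta=1$, equation (10) becomes
$$\big(Q^k(s,y)-P^k(s,y)\big)(P^kx)(s)=0.$$
The first factor has a nonzero limit for every $s$. Thus $P^kx=0$ for large $k$, contradicting nonsingularity. ∎

### A.5 Proof of Corollary 3

Put $h=\phi\circ q$, so that $\sigma(h(s,e))=s$ almost everywhere. We first show that the open set $\Omega=\{\det\partial_sh\ne0\}$ is dense. Otherwise the determinant vanishes on an open box. Choose $e$ in that box such that $h(\cdot,e)$ is injective on a conull set. On an open subset of the corresponding slice, $\partial_sh$ has constant rank less than $d$. By the constant rank theorem, there are local $C^1$ coordinates in which $h(\cdot,e)$ does not depend on the last coordinate. By Fubini's theorem it cannot be injective on a conull set, a contradiction.

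Near a point of $\Omega$, the map $(s,e)\mapsto(h(s,e),e)$ is a $C^1$ diffeomorphism onto a box. Write its inverse as $(z,e)\mapsto(\psi(z,e),e)$. Then $\psi(z,e)=\sigma(z)$ almost everywhere, so the continuous function $\psi$ does not depend on $e$. It follows that $\partial_eh=0$ on $\Omega$, and by continuity everywhere. Since $\mathcal E$ is connected, $h$ does not depend on $e$.

Finally, a minimizer with fewer than $d$ outputs could be padded with zeros. This would make $\Omega$ empty, which we have ruled out. ∎
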